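# Optimal Settling Times of Variable Gain Gradient Descent for Critic Learning with a Rotating Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates that grow with the Hamilton-Jacobi-Bellman (HJB) error have been proposed to shorten the training of critic networks. This paper determines how much can be gained from any nonnegative learning rate that depends only on the magnitude of the current error. The setting is the gradient term of the tuning law, with an error linear in $N\ge2$ weights and a unit regressor of speed at most $\omega$. Let $L$ be the logarithm of the factor by which the worst-case weight error must be reduced. The settling time is at least of order $L/\omega$ for nondecreasing learning rates, $L^{2/3}/\omega$ for those derived from a convex loss, and $\sqrt L/\omega$ in general. For two weights and a uniformly rotating regressor, with the learning rate tuned to $L$, the optimal times are asymptotic to
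$$L/\omega,\qquad 3(\pi/2)^{1/3}L^{2/3}/\omega,\qquad 2\sqrt L/\omega .$$
A constant learning rate already attains the first. The other two are attained by a staircase law and a notched law. These results also determine how far an odd, velocity-dependent friction can outperform critical damping of an oscillator. The $\sqrt L$ lower bound extends locally to the nonlinear HJB error of an exactly parameterised critic with a nonvanishing regressor.

## 1 Introduction

In reinforcement learning for continuous time systems, the critic weights are commonly tuned by gradient descent on the squared HJB error, with a constant learning rate [2, 3]. Mishra and Ghosh [1] replaced this constant by $\alpha(|\hat e|^{k_2}+l)$, where $\hat e$ is the HJB error, and reported faster convergence in simulations. Their proposal raises a design question: if the learning rate may be any function of $|\hat e|$, which function is best, and how fast is it?

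For a constant learning rate, persistent excitation gives exponential convergence [4], and too large a gain slows it down [5]. Chitour, Mason and Prandi [6] determined the order of the worst rate over persistently exciting regressors. Rueda-Escobedo and Moreno [7] studied powers of the error. They obtained finite-time convergence for one parameter, and for several parameters under special piecewise constant regressors.

With two weights and a uniformly rotating regressor, the weight error obeys the oscillator equation $\ddot y+\sigma(\dot y)+y=0$. Díaz and Liñán [8], Amann and Díaz [9] and Vázquez [10] studied its fast orbits. Under sublinear power friction, exceptional orbits stop in finite time while others decay algebraically, so the worst case is slower than critical damping. Ghisi, Gobbino and Haraux [11] showed that damping which depends on *time* can make all solutions decay arbitrarily fast, using pulses a quarter period apart. Ruderman [12] used damping that depends on both position and velocity. A function of the current error has access to neither a clock nor the second coordinate.

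To the best of the author's knowledge, the optimal worst-case decay under this restriction has not been determined before. The main contributions are as follows.

(i) Three lower bounds on the settling time, with exponents $1$, $2/3$ and $1/2$, are proved for all unit regressors of bounded speed in dimension $N\ge2$. The learning rate of [1] falls under the first.

(ii) For the uniformly rotating planar regressor, the optimal leading constant is found in all three cases. No nondecreasing learning rate improves on the best constant one to leading order. In contrast, the optimal worst-case error at a prescribed time $t$, over all learning rates, is $\exp(-\omega^2t^2/4+O(\omega t))$ times the initial bound.

(iii) The law that attains this Gaussian limit is shown to tolerate a varying rotation speed and small perturbations.

Section 2 formulates the problem and Section 3 proves the general lower bounds. Section 4 constructs the two update laws and proves their optimality. Section 5 returns to the HJB critic, and Section 6 concludes. Technical lemmas are collected in the appendices.

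## 2 Variable Gain Critic Learning

### 2.1 Problem Formulation

The gradient term of the tuning law in [1] is
$$\dot{\hat W}=-\alpha(|\hat e|^{k_2}+l)\,\hat e\,\phi/m_s^2,\tag{1}$$
where $\phi$ is the gradient of $\hat e$ with respect to $\hat W$ and $m_s=1+\|\phi\|^2$. The full law also contains a stabilising term and a term that shapes the ultimate bound. These are not considered here.

Let $x=\hat W-W\in\mathbb R^N$ be the weight error. If $\hat e$ is linear in $x$ and $\|\phi\|$ is constant, then (1) is, after absorbing constants, a special case of
$$\dot x=-\sigma(e)\phi(t),\qquad e=\phi(t)^Tx,\qquad \sigma(e)=g(|e|)\,e.\tag{2}$$

**Assumption 1.** $N\ge2$, and $\phi$ is Lipschitz with $\|\phi\|=1$ and $\|\dot\phi\|\le\omega$.

**Assumption 2.** The learning rate $g$ is nonnegative on $(0,\infty)$, and $\sigma$ is continuous with $\sigma(0)=0$.

Three classes $\mathcal G_1\subset\mathcal G_2\subset\mathcal G_3$ are considered.

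- $\mathcal G_1$: $g$ is nondecreasing. This class contains (1) for all $\alpha,k_2,l>0$.
- $\mathcal G_2$: $\sigma$ is nondecreasing, so that (2) descends a convex loss of $e$. This class contains the positive powers used in [7].
- $\mathcal G_3$: all learning rates satisfying Assumption 2.

**Objective.** Given $0<r<R$, put $L=\ln(R/r)$. The *settling time* $T$ is the least time at which every solution with $\|x(0)\|\le R$ satisfies $\|x\|\le r$. It is to be minimised over each class.

### 2.2 Preliminaries

Time is rescaled so that $\omega=1$ in all proofs. Put $\rho=\|x\|$, $a=|e|$ and $v=\sqrt{\rho^2-a^2}$. Since $\dot\phi\perp\phi$, one has $|\dot\phi^Tx|\le v$. Also $\dot e=\dot\phi^Tx-\sigma(e)$ and $v\dot v=-e\,\dot\phi^Tx$. Hence, almost everywhere,
$$\rho\dot\rho=-a\sigma(a),\qquad \dot a\le v-\sigma(a),\qquad |\dot v|\le a.\tag{3}$$
In particular, $\rho$ is nonincreasing.

The *rotating regressor* is $\phi=(\cos\omega t,\sin\omega t)^T$. If $y$ is the component of $x$ along $\dot\phi$, then (2) becomes
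$$\dot e=y-\sigma(e),\qquad \dot y=-e,\tag{4}$$
which is $\ddot y+\sigma(\dot y)+y=0$. For this regressor, $T_i(L)$ denotes the infimum of $T$ over $\mathcal G_i$. By scaling, it depends on $R$ and $r$ only through $L$.

The following lemma shows that a large learning rate at a single error level acts as a wall.

**Lemma 2.1.** Let $c>0$ and $0<b\le\sigma(c)$. A solution with $e(t_1)=0$ and $\rho(t_1)=b$ satisfies $\rho(t)\ge b-c(t-t_1)$ for $t\ge t_1$. Consequently, if $T<\infty$ and $r\le R_1:=R/(2+2T)$, then
$$\sigma(c)\le(1+T)\max\{c,r\}\le R/2\qquad(0<c\le R_1).\tag{5}$$

*Proof.* At a first time with $a=c$, one would have $v<\rho\le\sigma(c)$. By (3), $a$ would be strictly decreasing near that time, which is impossible. Thus $a<c$ and $\dot v\ge-c$, which gives the first claim.

Now take $t_1=0$ and $b=\min\{\sigma(c),R\}$. Then $b\le r+Tc\le R/2$, so $b=\sigma(c)$ and (5) follows. ∎

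## 3 Lower Bounds for Variable Gain-based Update Laws

**Theorem 3.1.** Under Assumptions 1 and 2, the settling time of (2) satisfies

(i) $\omega T\ge L/2$ if $g\in\mathcal G_1$;

(ii) $\omega T\ge L^{2/3}/9-1$ if $g\in\mathcal G_2$;

(iii) $\omega T\ge2\sqrt L-4$ if $g\in\mathcal G_3$.

*Proof.* Assume $T<\infty$. In (ii) and (iii), assume also $r\le R_1$, since otherwise $L\le\ln(2+2T)$ and both bounds hold.

**Case (i).** Let $c=\inf\{a:g(a)>2\}\in[0,\infty]$, and start with $e=0$ and $\rho=R$. While $v>c$, the inequality $a<v$ persists, because at $a=v$ equation (3) gives $\dot a-\dot v\le(2-g(a))a<0$. Hence $\dot v\ge-v$, and
$$\rho(t)\ge R\exp(-t)\qquad\text{for }0\le t\le\ln^+(R/c).\tag{6}$$
Whenever $\rho\le c$, one has $\dot\rho\ge-2\rho$. Therefore $\rho(t)\ge R\exp(-2t)$ for all $t$. The first step is the familiar overdamping effect; compare [11, Proposition 2.7].

**Case (ii).** It is first shown that
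$$g\ge4\text{ on }[\alpha,\beta]\subset[r,R_1]\quad\Longrightarrow\quad\int_\alpha^\beta g(a)\frac{da}a\le5(1+T).\tag{7}$$
Put $E(b)=\sup\{a\le\beta:\sigma(a)\le b\}$.

Suppose $\sigma(\beta)/3>\sigma(\alpha)/2$. Start with $e=0$ and $v=\sigma(\beta)/3$, which is less than $R$ by (5). Stop when $v=\sigma(\alpha)/2$. This value is at least $2r$, so the stop occurs before $T$. Throughout, $v\le\rho\le\sigma(\beta)/3$.

Consider a maximal interval on which $\sigma(a)>2v$, starting from $(a_0,v_0)$. Then $\sigma(a_0)=2v_0$ lies between $\sigma(\alpha)$ and $\sigma(\beta)$. Thus $g(a_0)\ge4$ and $a_0\le v_0/2$. On this interval $\dot a\le-v$, so $v\dot v\ge-av\ge a\dot a$. It follows that $v^2\ge3v_0^2/4$ and $\sigma(a)\le2v_0<3v$.

Hence $\sigma(a)<3v$ at all times before the stop, and $-\dot v\le E(3v)$. Integration gives
$$\int_{3\sigma(\alpha)/2}^{\sigma(\beta)}\frac{db}{E(b)}\le3T.$$
The range $\sigma(\alpha)\le b\le3\sigma(\alpha)/2$ contributes at most $g(\alpha)/2$. So, whether or not $\sigma(\beta)/3>\sigma(\alpha)/2$,
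$$g(\beta)-g(\alpha)+\int_\alpha^\beta g\,\frac{da}a=\int_\alpha^\beta\frac{d\sigma(a)}a=\int_{\sigma(\alpha)}^{\sigma(\beta)}\frac{db}{E(b)}\le3T+\frac{g(\alpha)}2.$$
Since $g(\alpha)\le1+T$ by (5), this proves (7).

Next, $-\dot\rho\le\sigma(\rho)$ gives $\int_r^Rda/\sigma(a)\le T$. Consider the cells $[2^{j-1}r,2^jr]$ for $1\le j\le J=\lfloor\log_2(R_1/r)\rfloor$. Call a cell *low* if $g<4$ somewhere in it. If cell $j\ge2$ is low, then $\sigma<2^{j+2}r$ on cell $j-1$, and that cell contributes at least $1/16$ to the last integral. There are therefore at most $16T+1$ low cells.

The union $U$ of the other cells consists of at most $16T+2$ intervals. By the Cauchy-Schwarz inequality and (7),
$$\Big(\int_U\frac{da}a\Big)^2\le\int_U\frac{da}{\sigma(a)}\int_Ug\,\frac{da}a\le5T(16T+2)(1+T)\le81(1+T)^3.$$
Thus
$$L\le9(1+T)^{3/2}+(16T+2)\ln2+\ln(2+2T)\le27(1+T)^{3/2}.$$

**Case (iii).** Put $r_1=r\sqrt{1+T}$ and $L_1=\ln(R_1/r_1)$. It suffices to prove $L_1\le(T+2)^2/4$, because then
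$$L=L_1+\ln2+\tfrac32\ln(1+T)\le(T+4)^2/4.$$
Assume $L_1>0$ and let $k=\max\{1,\max_{[r,R_1]}g\}$. For $a<r$, (5) gives $a\sigma(a)\le r_1^2$. Hence
$$-\dot\rho\le k\rho\qquad\text{whenever }r_1\le\rho\le R_1.\tag{8}$$
If $k=1$, then $T\ge L_1$, which suffices.

Otherwise $k=g(c)$ for some $c\in[r,R_1]$. Put
$$b=kc\le R/2,\qquad t_1=k^{-1}\ln^+\big(R_1/\max\{b,r_1\}\big).$$
Take a solution with $e(t_1)=0$ and $\rho(t_1)=b$, and continue it backwards. By (8), it extends to $t=0$ with $\rho(0)\le R$. By Lemma 2.1, $\rho>c$ before time $t_1+k-1$. By (8) again, reaching $r$ takes at least a further $k^{-1}\ln^+(c/r_1)$. Adding these times,
$$T\ge k-1+\frac{L_1-\ln k}k\ge2\sqrt{L_1}-2.\qquad∎$$

**Remark 1.** Under Assumption 1, no learning rate in $\mathcal G_3$ drives a whole ball of initial errors to zero in finite time. The piecewise constant regressors of [7] escape this conclusion because they jump.

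## 4 Optimal Update Laws

### 4.1 Notched update law

For large $k$, put
$$h=k^{-1},\qquad\eta=k^{-4},\qquad\nu=k^{-8},\qquad w_0=k^{-1}+k^{-2},\qquad a_j=\exp(-jh)\quad(j\in\mathbb Z).$$
The $j$th *notch* is the set $|\ln(a/a_j)|\le\nu$. Let $g$ be smooth and $h$-periodic in $\ln a$, with
$$g=k\ \text{ outside the notches},\qquad w_0+2\eta\le g\le k,\qquad g(a_j)=w_0+2\eta.\tag{9}$$

A constant large gain $k$ produces a fast mode of rate about $k$ and a slow mode of rate about $1/k$. A notch holds $e$ almost fixed until the slow mode has been removed. The following notches prevent it from returning.

**Theorem 4.1.** Let $0<\mu\le1$, and let $g$ satisfy (9). Consider
$$\dot e=uy-\sigma(e)+d_1,\qquad\dot y=-ue+d_2,\tag{10}$$
where $u$ and $d=(d_1,d_2)$ are measurable, $\mu\le u\le1$ and $\|d\|\le k^{-4}\rho$, with $\rho=\sqrt{e^2+y^2}$. There is a constant $C$, depending only on $\mu$, such that for all sufficiently large $k$ every solution satisfies $\rho(t)\le2\rho(0)$ and
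$$\rho(t)\le\rho(0)\exp\big[-(\mu^2k-C)(t-\mu^{-2}k-C)\big]\qquad(t\ge\mu^{-2}k+C).\tag{11}$$

*Proof.* Constants $C$ may change from line to line. One has $-(k+1)\rho\le\dot\rho\le\eta\rho$, so nonzero solutions never vanish. The system is symmetric under a change of sign. For $e>0$, put $s=-\ln e$ and $w=y/e$. Then
$$\dot s=g-uw-d_1/e,\qquad \dot w=\dot y/e+w\dot s=gw-\tilde u(1+w^2),\qquad|\tilde u-u|\le\eta.\tag{12}$$

*Time spent in a notch.* Suppose $-1\le w\le w_0$ during a time interval. Then (12) gives
$$\dot s>\mu(w_0-w)\ge0,\qquad \dot w\le-\mu/2+w_0\dot s.$$
Within one notch, $s$ increases by at most $2\nu$. After time $t$ in it, therefore, $w_0-w\ge\mu t/2-2\nu$, and so $2\nu\ge\mu(\mu t^2/4-2\nu t)$. Hence the time spent in a notch is at most $Ck^{-4}$.

**Case (i): $e>0$ and $w<w_0$.** While $-1\le w<w_0$, each period of $g$ is crossed in time at most
$$h/(k-1)+Ck^{-4}\le h/(k-2).$$
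Since $e\le\rho\le\sqrt2e$, a phase of this kind lasting time $t$ multiplies $\rho$ by at most $C\exp(-(k-2)t)$.

If $w$ reaches $w_0$, Case (ii) begins. If $w\le-1$, then $\dot w\le-\mu(1+w^2)/2$. So within time $C$ the solution reaches $e=0$ with $y<0$, and Case (ii) begins after a change of sign.

**Case (ii): $y>0$, $e\ge0$ and $w\ge w_0$,** where $w=\infty$ if $e=0$.

First, $w$ stays above $w_1=k^{-1}+k^{-2}/2$ forever. To see this, consider an excursion into $w_1\le w<w_0$.

- Inside a notch, $\dot w\ge-2$, so $w$ loses at most $Ck^{-4}$ there.
- Outside the notches, $\dot w\ge1/(4k)$ and $0<\dot s\le k+1$. Crossing the gap between two notches takes time at least $1/(2k^2)$, and would raise $w$ by at least $1/(8k^3)$.

Thus an excursion can start only in a notch, ends before the next notch, and never reaches $w_1$. Since $\dot e>0$ at $e=0$ when $y>0$, both $e$ and $y$ remain positive after the initial instant.

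Second, (12) gives $\frac d{dt}(1/w)\ge-k/w+\mu-\eta$. After one unit of time, therefore, $w\le(k+1)/\mu$. From then on,
$$\dot y\le-\mu'e,\qquad \mu'=\mu-Ck^{-3}.\tag{13}$$

Third, at $e=a_j$ one has $\dot e/e\ge\mu w-g(a_j)-\eta(1+w)$. Hence $e$ can pass below $a_j$ only when
$$w\le w_2:=\frac{w_0+3\eta}{\mu-\eta}=\frac{1+O(1/k)}{\mu k}.$$

At the end of the first unit of time, choose $j$ with $a_j<e\le a_{j-1}$. Then $y\le(k+1)a_j\exp(h)/\mu$. By (13) and $y>0$, the error passes below $a_j$ within a further time $\mu^{-2}k+C$. At that moment $y\le w_2a_j$.

At every later time, $w\le w_2\exp(h)$. Indeed, $y$ is decreasing. If $e\ge a_j$, then $w\le w_2$. Otherwise $a_{i+1}\le e<a_i$ for some $i\ge j$, and $y\le w_2a_i$ held when $e$ first passed below $a_i$.

It now follows from (13) that $-\dot y/y\ge\mu^2k-C$. Moreover $y\le\rho\le2ky$, because $w>1/k$.

Each solution therefore has at most two fast phases, separated by a total delay of at most $\mu^{-2}k+C$. During the delay, $\dot\rho\le\eta\rho$ allows growth by a factor of at most $2$. The prefactor $Ck$ is absorbed by enlarging the constant in the delay. This proves (11). The bound $\rho(t)\le2\rho(0)$ follows from $\dot\rho\le\eta\rho$ for $t\le\mu^{-2}k+C$, and from (11) afterwards. ∎

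### 4.2 Staircase update law

A convex loss cannot have notches, since its $\sigma$ is nondecreasing. It can, however, have plateaus. On a plateau the solution rotates freely for about a quarter period. This plays the role of the wait between pulses in [11], but it is triggered by the error instead of a clock.

**Theorem 4.2.** For the rotating regressor, as $L\to\infty$,
$$\omega T_2(L)\le\big(3(\pi/2)^{1/3}+o(1)\big)L^{2/3}.$$

*Proof.* Let $k$ be large, $\Lambda=\pi k/2$ and $q=\exp(-\Lambda)$. For $b\in(1,2]$, define an odd nondecreasing function by
$$\sigma(a)=\min\{bq^j,\,ka\}\qquad(q^{j+1}<a<q^j,\ j\in\mathbb Z).\tag{14}$$
With the jumps filled in, (4) is a maximal monotone differential inclusion. Its solutions exist and are unique forward in time [13]. Lemma 7.1 removes the jumps at the cost of adding $\ln2$ to $L$.

*A fast orbit.* Write $k=\lambda+1/\lambda$ with $\lambda>1$, and put $w=y/e$. The solution from $(1,b)$ is $(\cos t,\,b-\sin t)$ until $e=b/k$. At that point
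$$w=k-\sqrt{k^2/b^2-1}.$$
This value increases with $b$. It equals $1/\lambda$ at $b_0=\sqrt{1+\lambda^{-2}}$, and it lies in $(k/2,\lambda)$ at $b=2$. Afterwards, until $e=q$,
$$\dot w=(w-1/\lambda)(\lambda-w),\qquad -\dot e/e=k-w.$$

The value $F(b)$ of $w$ at $e=q$ is therefore continuous on $[b_0,2]$, with $F(b_0)<b_0$ and $F(2)>2$. Fix $b$ with $F(b)=b$. The solution then goes from $(1,b)$ to $q(1,b)$ in time at most
$$\tau_0=\pi/2+\Lambda/(k-2).$$
Its rescalings by powers of $q$ form an orbit $y=\Gamma(e)$, $e>0$, where $\Gamma$ is increasing and $0<\Gamma(e)\le ke$. Other solutions can join this orbit but cannot cross it. By symmetry, two cases remain.

**Case (i): $e>0$ and $y<\Gamma(e)$.** Here $e$ decreases at least as fast as on $\Gamma$. While $y\ge-e$, one has $e\le\rho\le(k+1)e\le e/q$. If $y<-e$, then $\dot w\le-1-w^2$. So $e$ vanishes within time $\pi/4$, and Case (ii) begins after a change of sign.

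**Case (ii): $e\ge0$ and $y>\Gamma(e)$,** where $\Gamma(0)=0$. Until the solution joins $\Gamma$, it cannot pass below any level $e=q^j$, because immediately below that level $\dot e=y-bq^j>0$.

Since $g\le k$, one has $\frac d{dt}(1/w)\ge1-k/w$. So $w\le k+1$ after one unit of time. If then $q^{j+1}\le e<q^j$, one has $y\le(k+1)q^j$. Until $\Gamma$ is joined, $y>q^{j+1}$ and $\dot y\le-y/(k+1)$. This lasts at most $(k+1)(\Lambda+\ln(k+1))$.

There are at most two fast phases, one below $\Gamma$ and one on it. A fast phase lasting $n\tau_0$, with $n$ an integer, multiplies $\rho$ by at most $q^{n-1}$. Hence
$$T\le(L/\Lambda+4)\tau_0+(k+1)(\Lambda+\ln(k+1))+2.$$
For $k=(2L/\pi)^{1/3}$, the right side is $(1+o(1))\,3\pi k^2/2$, which is the stated bound. ∎

### 4.3 Proof of Optimality

**Theorem 4.3.** For the rotating regressor, as $L\to\infty$,
$$\omega T_1(L)=(1+o(1))L,\qquad\omega T_2(L)=\big(3(\pi/2)^{1/3}+o(1)\big)L^{2/3},\qquad\omega T_3(L)=2\sqrt L+O(1).$$
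The first value is attained by the constant learning rate $g=2\omega$.

*Proof.* **Class $\mathcal G_3$.** Combine Theorem 3.1(iii) with Theorem 4.1 for $\mu=1$, $d=0$ and $k=\sqrt L$.

**Class $\mathcal G_2$.** Theorem 4.2 gives the upper bound. For the lower bound, assume $T\le4L^{2/3}$. By Lemma 7.1, assume also that $\sigma$ is smooth with $\sigma'>0$.

Put $S=\sqrt{e^2+\dot e^2}$, which is nonincreasing by (15) below. One has $|S-\rho|\le\sigma(|e|)$. By (5), $S\le R_1$ implies $\rho\le R$, and $\rho\le r$ implies $S\le(2+T)r$. Hence every solution crosses the range $(2+T)r<S\le R_1$ in time at most $T$. A solution inside this range, continued backwards, reaches its upper end.

Divide the range into $M$ *blocks* of equal logarithmic length $(1-o(1))L/M$. Let $m$ be the supremum of the times that a solution spends in one block.

Fix a small $\epsilon>0$. By Lemma 7.3, every crossing of a block takes a time $t$ satisfying
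$$(1-o(1))L/M\le(t+2)\Big[(1+O(\epsilon))\sqrt{m/(2\pi)}+C_\epsilon\ln(5+T)\Big].$$
Since $t\le4L^{2/3}$, the bracket is at least of order $L^{1/3}$, so its logarithmic term is negligible.

Take a solution that spends almost $m$ in one block, and continue it in both directions. It crosses the other $M-1$ blocks, so
$$T\ge m+\frac A{\sqrt m}-2M\ge3(A/2)^{2/3}-2M,$$
where $A=\big(1-1/M-O(\epsilon)-o(1)\big)\sqrt{2\pi}\,L$. Let $L\to\infty$, and then let $M\to\infty$ and $\epsilon\to0$.

**Class $\mathcal G_1$.** For a constant gain $g_0\in[0,2]$, let $A_0$ be the matrix of (4). Its eigenvalues have real part $-g_0/2$, and its Schur form has an off-diagonal entry of modulus $g_0$. For $g_0=2$, this gives $\rho(t)\le R(1+2t)\exp(-t)$, which proves the upper bound. For every $g_0\in[0,2]$ and $0<\epsilon\le1$, it also gives
$$\|\exp(-A_0t)\|\le(1+2t)\exp(t)\le(2/\epsilon)\exp((1+\epsilon)t).$$

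For the lower bound, use the solution in (6). It remains to treat the range $[r,\min\{c,R\}]$, if this is nonempty. There $g\le2$.

Let $n=\lceil\epsilon^{-2}\rceil$. Split the range into at most $n$ intervals $[\alpha,\beta]$ on each of which $g$ varies by at most $2/n$. For $n\alpha\le\rho\le\beta$, one has $|\sigma(e)-g(\beta)e|\le2\rho/n$. By Gronwall's inequality in reverse time, crossing $[n\alpha,\beta]$ takes a time $t$ with
$$\beta/(n\alpha)\le(2/\epsilon)\exp((1+5\epsilon)t).$$
Summing over the intervals and using (6) gives $(1+5\epsilon)T\ge L-n\ln(2n/\epsilon)$. Let $L\to\infty$ and then $\epsilon\to0$. ∎

**Remark 2.** The three exponents in Theorem 3.1 are sharp in every dimension, if the regressor may be chosen according to $L$. Take an orthonormal basis $f_1,\dots,f_N$. For $j=2,\dots,N$ in turn, rotate $\phi$ uniformly in the plane of $f_1$ and $f_j$. Each rotation starts from $f_1$ and lasts enough whole turns to bring those two coordinates below $r/\sqrt N$. The other coordinates do not change meanwhile. The total time is at most $(N-1)\big(T_i(L+\ln N)+7/\omega\big)$.

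## 5 Results for the HJB Critic

### 5.1 Harmonic reference

The first example in [1] tracks the reference $\dot x_{d1}=x_{d2}$, $\dot x_{d2}=-49x_{d1}$ with a quadratic critic. Put $\zeta=7x_{d1}+ix_{d2}\ne0$, so that $\dot\zeta=-7i\zeta$.

The real and imaginary parts of $\zeta^2$ lie in the span of that critic. They do not affect the control, so the HJB error is affine in their two weights. With discount factor $\gamma$, their regressor is $-(\gamma+14i)\zeta^2$, which has constant length and turns uniformly.

Suppose these two weights are trained by the gradient term, and the remaining HJB residual is neglected. The dynamics are then exactly (4), up to reflection and scaling, with $\omega=14$. By Theorem 4.3, no choice of $\alpha$, $k_2$ and $l$ improves the leading term of the best constant learning rate in this problem.

### 5.2 Nonlinear HJB error

In general the HJB error is a nonlinear function $\mathcal E(z,x)$ of the augmented state $z$ and the weight error $x$, and $\phi=\nabla_x\mathcal E$. Consider
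$$\dot x=-\chi_1\,\sigma(e)\,\phi,\qquad e=\chi_0\,\mathcal E,$$
where $\chi_0$ and $\chi_1$ are smooth positive functions of $(z,x)$ near $x=0$. The law (1) has $\chi_0=1$ and $\chi_1=m_s^{-2}$. Here the settling time is the time after which $\|x\|\le r$ holds permanently.

**Assumption 3.** $\mathcal E$ is smooth. The state $z(t)$, which may depend on the weights and on a probing signal, stays in a fixed compact set with a fixed bound on $\|\dot z\|$. On that set, $\phi(z,0)\ne0$.

**Theorem 5.1.** Let Assumptions 2 and 3 hold.

(a) Suppose $N\ge2$ and $\mathcal E(\cdot,0)=0$. For each sufficiently small $R$, there is $c_0>0$, independent of $g$ and $r$, such that $T\ge c_0\sqrt L-1$.

(b) Suppose $N=2$, $\chi_0=\chi_1=1/\|\phi\|$, and $|\mathcal E(z,0)|+\|\partial_z\mathcal E(z,0)\|\le\varepsilon$. Suppose the direction of $\phi(z(t),0)$ turns in one sense, with speed in $[\mu,1]$ for some $\mu>0$. Then there is $C$ such that, for large $k$ and $Ck^4\varepsilon\le r<R\le k^{-5}/C$, the notched law (9) gives
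$$T\le\mu^{-2}k+L/(\mu^2k-C)+C.$$

*Proof.* **(a)** Put $\rho=\|x\|$ and $a=|e|$. For $\rho\le R$, Taylor's formula gives a constant $K\ge1$ with
$$a\le K\rho,\qquad\dot a\le K\rho-\sigma(a)/K,\qquad|\dot\rho|\le K\sigma(a)\min\{1,\,a/\rho+\rho\}.$$
Let $D=24K^3(1+T)$ and $2r<b\le\min\{R/2,1/D\}$. Suppose $\sigma$ takes the value $3K^2b$, and let $c$ be the least positive point at which it does.

Start with $\rho=b$ and $e=0$. This is possible because $e$ takes both signs on that sphere. While $b/2\le\rho\le2b$, the second inequality keeps $a<c$. The third then gives $|\dot\rho|\le6K^3(c+b^2)$. The solution must leave this band by time $T$, so $12K^3T(c+b^2)\ge b$, and hence $c\ge b/D$.

Thus $\sigma\le3K^2b$ on $[0,b/D]$, whether or not $c$ exists. Taking $b=KD\rho$ shows that $|\dot\rho|\le3K^4D\rho$ whenever
$$r\le\rho\le R_2:=\min\{R/2,1/D\}/(KD).$$
Therefore $\ln(R_2/r)\le3K^4DT$, which gives $L\le C(1+T)^2$.

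**(b)** Let $n$ be the direction of $\phi(z,0)$, write $\dot n=un^\perp$ with $u\in[\mu,1]$, and put $y=(n^\perp)^Tx$. Then $e=n^Tx+\psi(z,x)$, where
$$|\psi|+\|\partial_z\psi\|=O(\varepsilon+\|x\|^2),\qquad\|\nabla_x\psi\|=O(\varepsilon+\|x\|).$$
Also $\phi/\|\phi\|=n+O(\|x\|)$.

Put $\rho=\sqrt{e^2+y^2}$. In the band $r/8\le\rho\le8R$, the quantities $\rho$ and $\|x\|$ agree within a factor of $2$. Differentiating $e$ and $y$ gives (10) with $\|d\|=O(\varepsilon+k\rho^2)$. This is at most $k^{-4}\rho$ in the band if $C$ is large enough.

Apply Theorem 4.1 on each time interval spent in the band. It shows that $\rho$ never exceeds $4R$, reaches $r/8$ within the stated time, and never exceeds $r/4$ afterwards. ∎

## 6 Conclusion

For a linear error and a unit regressor of bounded speed, the shape of the learning rate determines the best possible order of the settling time. The order is $L$ for nondecreasing learning rates, $L^{2/3}$ for convex losses, and $\sqrt L$ without either restriction. In the rotating planar case the leading constants are exact. An improvement in order requires a learning rate that is not monotone in the error, and both constructions alternate between large and small values.

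The optimal laws are tuned to $L$, and the results are asymptotic. For example, the leading term for convex losses falls below $L$ only when $L>27\pi/2$. The notches are narrow, and Theorem 5.1(b) covers smooth approximation errors but not rapidly varying measurement noise. The optimal settling time for a prescribed regressor with $N\ge3$ remains open.

## 7 Appendices

**Lemma 7.1.** Let $\sigma$ be odd and nondecreasing, with any jumps filled in. Suppose every solution of (4) with $\rho(0)\le R$ has $\rho(T)\le r$. Then some smooth odd $\tilde\sigma$ with $\tilde\sigma'>0$ has the same property with $2r$ in place of $r$.

*Proof.* Convolve $\sigma$ with an even nonnegative mollifier supported in $[-\xi,\xi]$, where $\xi\le1$, and add $\xi e$. For $|e|,|\tilde e|\le R$, monotonicity gives
$$(\sigma(e)-\tilde\sigma(\tilde e))(e-\tilde e)\ge-B\xi,$$
with $B$ independent of $\xi$. Indeed, apart from the added linear term, the product is nonnegative when $|e-\tilde e|>\xi$. Two solutions with the same initial value therefore satisfy $\|x-\tilde x\|^2\le2B\xi t$. Take $\xi$ small. ∎

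The remaining lemmas use the smooth $\sigma$, the blocks and the number $m$ from the proof of Theorem 4.3. Equation (4) gives $\ddot e+\sigma'(e)\dot e+e=0$. Write $e=S\cos\theta$, $\dot e=-S\sin\theta$ and $\ell=-\ln S$. Then
$$\dot\ell=\sigma'\sin^2\theta,\qquad\dot\theta=1-\sigma'\sin\theta\cos\theta.\tag{15}$$
The angle is taken modulo $\pi$, in $(-\pi/2,\pi/2]$. Fix a small $\epsilon>0$ and put $\kappa=1/((1-\epsilon)\cos\epsilon)$. Constants $C_\epsilon$ depend only on $\epsilon$.

A *run* is an arc of a solution, inside one block, on which $\epsilon\le\theta\le\pi/2$. The next lemma shows that a fast run forces the existence of a slow solution.

**Lemma 7.2.** Suppose a run lasts time $t$, and that $\ell$ and $\theta$ change along it by $\Lambda$ and $\Delta$, respectively. Then
$$\Lambda\le\sqrt{m\,[\kappa(t-\Delta)+\kappa-1]}+C_\epsilon(1+t)+\ln(2+T).$$

*Proof.* By symmetry and continuity, assume that $e$ decreases from $e_0$ to $e_1>0$. Meanwhile $S$ decreases strictly from $S_0$ to $S_1$. Regard $P=-\dot e$, $S$ and $\theta$ as functions of $e\in[e_1,e_0]$. Let $E$ be the inverse function of $S$, extended by the value $e_0$ above $S_0$. By (15),
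$$\int_{S_1}^{S_0}\frac{E(b)}{b^2}\,db=\int\cos\theta\,d\ell\le\int\cot\theta\,d\ell=t-\Delta.\tag{16}$$
Moreover $P'=\sigma'-e/P\le\sigma'$. Together with (5), this gives
$$P(e)\le P(e_1)+\sigma(e)\le(2+T)S_1\qquad\text{if }e\le S_1.\tag{17}$$
If $e_0\le S_1$, the lemma follows from (17) and $P(e_0)\ge S_0\sin\epsilon$.

Otherwise, start a second solution $\tilde e$ at $e_0$ with zero velocity, and stop it when its amplitude $\tilde S$ reaches $S_1$. It stays in the block, so it runs for time at most $m$. The function $\tilde e$ is decreasing, and $\delta=P(\tilde e)+\dot{\tilde e}$ satisfies
$$\dot\delta=-\delta\cot\theta(\tilde e),\qquad0<\delta\le P(\tilde e).$$
In particular $\tilde S<S(\tilde e)$, so the stop occurs before $\tilde e$ reaches $e_1$.

Initially $\delta\ge S_0\sin\epsilon$. At the stop, $\delta\le(2+T)S_1$ by (17). Hence, with $\tilde t$ denoting the time of the second solution,
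$$\Lambda\le\int\cot\theta(\tilde e)\,d\tilde t+\ln\frac{2+T}{\sin\epsilon}.\tag{18}$$

On any set $Z$ of times where $S(\tilde e)\le K\delta$ for a constant $K\ge1$, one has $\cot\theta=\tilde e/P\le E(K\delta)/\delta$. Changing variable to $b=K\delta$ and using (16) gives
$$\int_Z\cot^2\theta\,d\tilde t\le K\int_{S_1}^{KS_0}\frac{E(b)}{b^2}\,db\le K(t-\Delta)+K-1.\tag{19}$$
The integral in (18) is now split into three parts.

1. Where $\delta\le(1-\epsilon)P$, one has $-\dot{\tilde e}\ge\epsilon P$. These times have measure at most $t/\epsilon$, and contribute at most $t\cot\epsilon/\epsilon$.
2. Where $\delta>(1-\epsilon)P$ and $\theta<\pi/2-\epsilon$, use (19) with $K=1/((1-\epsilon)\sin\epsilon)$. Since $\cot\theta\ge\tan\epsilon$, the contribution is at most $C_\epsilon(1+t)$.
3. Where $\delta>(1-\epsilon)P$ and $\theta\ge\pi/2-\epsilon$, use (19) with $K=\kappa$. The Cauchy-Schwarz inequality bounds the contribution by the square root in the statement. ∎

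**Lemma 7.3.** If a solution crosses a block in time $t$, then the logarithmic length of that block is at most
$$(t+2)\Big[(1+O(\epsilon))\sqrt{m/(2\pi)}+C_\epsilon\ln(5+T)\Big].$$

*Proof.* Consider each maximal run of the crossing that contains a time with $\theta\ge\pi/2-\epsilon$. Keep it up to the last such time. The remaining time intervals are called *gaps*.

Every retained run, except possibly one at the start of the crossing, begins at $\theta=\epsilon$ and has $\Delta\ge\pi/2-2\epsilon$. Since $\dot\theta\le1$ on a run, its duration $t_j$ is at least $1$. There are therefore at most $t+1$ retained runs and $t+2$ gaps.

Put $\tau=\pi/2-2\epsilon-(1-1/\kappa)=\pi/2-O(\epsilon)$. For such a run, the square root in Lemma 7.2 is at most
$$\sqrt{m\kappa(t_j-\tau)}\le t_j\sqrt{m\kappa/(4\tau)}.$$
For the exceptional run, $\Delta\ge-\epsilon$, and the same bound holds with $t_j+2$ in place of $t_j$.

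The angle crosses $0$ only upwards. A gap therefore consists of at most two parts, the first with $\theta\le0$ and the second with $0\le\theta\le\pi/2-\epsilon$.

In the first part $\dot\theta\ge1$, so it lasts at most $\pi/2$. Taking $e\ge0$, the error increases to a value no greater than the final amplitude $S_*$. By (4) and (5), the initial value of $\dot e$ is at most $S_*+\sigma(S_*)+\pi S_*/2\le(4+T)S_*$. Thus $\ell$ gains at most $\ln(5+T)$.

In the second part, $-\frac d{dt}\ln|e|\le\cot\epsilon$ and $|e|\le S\le|e|/\sin\epsilon$. If it lasts time $t'$, then $\ell$ gains at most $C_\epsilon(1+t')$.

Summing over all retained runs and gaps proves the lemma. ∎
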